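\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{\LARGE \bf The Exactly Anchored Complexity Schedules of Generic Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive complexity model predictive control substitutes a simple model for a complex one wherever the simple model is exactly anchored. This work determines which sequences of model dimensions admit a smooth, local, exact anchoring in a generic discrete-time system with $n$ states and $m$ inputs. Generic means almost every polynomial perturbation of any smooth system with an equilibrium. The condition is necessary and sufficient: at most $m$ dimensions are discarded per step, and from any decision to any later discard the unused inputs must total at least the number of omitted states. In particular, a template of fixed complexity with $k\geq1$ inputs needs $n-m+k$ states, whereas about $kn/m$ suffice for a generic linear system. Varying the complexity removes this barrier. With at most $H\leq n$ variables per knot, the best long-run average is $mH/(n+H)$ inputs per step, up to rounding. For generic second-order systems we show that virtual holonomic constraints give the smallest templates of fixed complexity. Partial results cover perturbations that preserve control-affine structure.
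\end{abstract}

\section{Introduction}

Predictive controllers for legged robots rarely optimize over every state of the machine. They plan with a template, a small model whose motions the full robot, or anchor, is meant to reproduce \cite{full}. When the reproduction is exact \cite{libby}, a template plan is a trajectory of the robot, and no error margins are needed to transfer it.

Norby, Tajbakhsh, Yang, and Johnson \cite{norby} turn this observation into adaptive complexity model predictive control (ACMPC), which changes models along the horizon. They ask for the exact conditions under which a system can use a simple model, and base their guarantees on exact anchoring at every simplified knot. This leaves a prior question open: which exactly anchored templates are there? The designer may choose the simple dynamics, the lift, and the dimensions freely at each knot, so the failure of one candidate says little.

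We examine three hypotheses, for smooth local templates of generic systems:
\begin{enumerate}
\item A template of fixed complexity that has any input at all can omit no more states than inputs.\label{h1}
\item Templates of varying complexity can be far smaller, and the possible dimensions obey an explicit rule.\label{h2}
\item For second-order dynamics, no exact template of fixed complexity is smaller than one given by virtual holonomic constraints.\label{h3}
\end{enumerate}

All three are proved below. As an example, take $n=100$ and $m=10$, and ask for two free inputs per step on average. A generic linear system has such a template with $22$ state and input variables per knot. After almost every nonlinear perturbation, however small, a template of fixed complexity needs $94$. A periodic template needs only $26$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} defines genericity. Section~\ref{sec:templates} introduces templates and the conditions on their schedules. Section~\ref{sec:analysis} proves the classification, and Section~\ref{sec:legged} treats second-order systems. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and conclude.

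\section{Related Work}\label{sec:related}

Exact reductions in locomotion have been obtained from virtual constraints \cite{hzd}, from particular morphologies \cite{libby,aslip}, and from loss of rank in hybrid return maps \cite{burden}. Other methods accept a mismatch and bound it \cite{kurtz,pabon}. Predictive controllers may switch models at a set stage \cite{li,schroth}, select an order at each solve \cite{asadi}, or select a model at each knot \cite{norby}. These works construct or use particular reductions. Our lower bounds concern all smooth exact ones.

The closest classification is linear and time-invariant. Warren and Eckberg \cite{warren} determine the possible dimensions of controllability subspaces from the controllability indices. Controlled invariance also has a nonlinear discrete-time theory \cite{grizzle}, and Rouchon \cite{rouchon} proves that a related property, dynamic feedback linearizability, is not generic. We know of no earlier classification of template dimensions for generic nonlinear discrete-time systems.

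Three ideas in the proofs are borrowed. Counting Taylor coefficients to rule out a representation by functions of fewer variables is the classical argument associated with Hilbert's thirteenth problem \cite{hilbert}. Pooling the inputs of several steps to steer exactly is standard in multirate control \cite{monaco}. The rank computation in Proposition~\ref{prop:suff} is the one for trellises of maximum distance separable codes \cite{muder}. The contribution is to identify the windows on which the count applies, and to show that no other obstruction exists.

\section{Preliminaries}\label{sec:prelim}

The complex system is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t),\qquad x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
where $1\leq m\leq n$, $f$ is smooth, and $f(0,0)=0$. Write $A=\partial_xf(0,0)$ and $B=\partial_uf(0,0)$, with columns $B_1,\dots,B_m$. Let $\pi(x,u)=x$.

\begin{definition}[Genericity]\label{def:ae}
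A property holds for \emph{almost every} $f$ if the following is true for every degree $\Delta$ above a threshold depending only on $n$ and $m$. For every system $f_0$ as above, the property holds for $f_0+Q$, for Lebesgue-almost every polynomial map $Q$ of degree at most $\Delta$ with $Q(0)=0$.
\end{definition}

This is a form of prevalence \cite{hunt}. Our constructions need only a condition on the linearization.

\begin{assumption}\label{as:gp}
$A$ is invertible, and any $n$ of the vectors $A^tB_j$, with distinct indices $(t,j)\in\mathbb{Z}\times\{1,\dots,m\}$, are linearly independent.
\end{assumption}

Assumption~\ref{as:gp} holds for almost every $f$. It asks that countably many polynomials in $(A,B)$ be nonzero, so one example suffices. Choose distinct $\lambda_1,\dots,\lambda_n>0$ and set
\begin{equation}\label{eq:vander}
w_\ell=(\lambda_i^\ell)_{i=1}^n,\qquad A=\operatorname{diag}(\lambda_i^m),\qquad B_j=w_{j-1}.
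\end{equation}
Then $A^tB_j=w_{tm+j-1}$. Any $n$ distinct $w_\ell$ are independent by Descartes' rule of signs.

\section{Adaptive Complexity Templates}\label{sec:templates}

\subsection{Simple System Definition}

A \emph{schedule} lists a number of states $0\leq d_t\leq n$ for each knot and a number of inputs $0\leq k_t\leq m$ for each step, with
\begin{equation}
e_t:=d_t+k_t-d_{t+1}\geq0 .
\end{equation}
It is either finite, with steps $0,\dots,N-1$, or periodic with period $N$. Step $t$ \emph{decides} if $k_t>0$ and \emph{discards} if $e_t>0$. We consider only periodic schedules that decide at some step. \emph{Fixed complexity} means that $d_t$ and $k_t$ are constant, in which case $e_t=k_t$.

\begin{definition}[Template]\label{def:template}
A template with a given schedule is a smooth system $s_{t+1}=g_t(s_t,v_t)$, with $s_t\in\R^{d_t}$ and $v_t\in\R^{k_t}$, together with smooth lifts
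\[
\psi_t^\dagger(s,v)=(\phi_t(s),\kappa_t(s,v))\in\R^n\times\R^m .
\]
These are defined on neighborhoods of one template trajectory. There $\phi_t$ is an immersion, $\partial_v\kappa_t$ is injective, $g_t$ is a submersion, and
\begin{equation}\label{eq:anchor}
f\circ\psi_t^\dagger=\phi_{t+1}\circ g_t .
\end{equation}
A schedule is \emph{realizable} if it has a template.
\end{definition}

Equation \eqref{eq:anchor} is the anchoring condition in \cite[Definition 1]{norby}, required on an open set. The rank conditions on the lift hold whenever it is a right inverse of a smooth reduction of the kind used there. The number $e_t$ is the dimension of the fibers of $g_t$.

Equivalently, a template consists of local submanifolds $M_t\subset\R^n$ and $Z_t\subset\R^{n+m}$ along a trajectory, of dimensions $d_t$ and $d_t+k_t$, such that
\begin{equation}\label{eq:geo}
M_t\xleftarrow{\ \pi\ }Z_t\xrightarrow{\ f\ }M_{t+1}
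\end{equation}
are submersions. Indeed, coordinates $s$ on $M_t$ and a suitable $k_t$ components of $u$ form coordinates on $Z_t$. We always take $v$ to be such components.

The rank conditions lose no generality, in the following sense.

\begin{lemma}\label{lem:family}
Let $\xi\mapsto(x_t(\xi),u_t(\xi))_t$ be any smooth family of $N$-step trajectories of \eqref{eq:sys}. Near each $\xi$ in an open dense set, its members are lifted trajectories of a template with
\[
d_t=\rank Dx_t,\qquad d_t+k_t=\rank D(x_t,u_t).
\]
The family has rank at most $d_0+\sum_tk_t$ there.
\end{lemma}
\begin{proof}
These ranks are locally constant on an open dense set. By the rank theorem, the local images of $x_t$ and $(x_t,u_t)$ are submanifolds $M_t$ and $Z_t$. The identities $\pi(x_t,u_t)=x_t$ and $f(x_t,u_t)=x_{t+1}$ show that the maps in \eqref{eq:geo} are submersions. Template trajectories are parametrized by $s_0,v_0,\dots,v_{N-1}$.
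\end{proof}

Lower bounds for templates therefore also apply to smooth latent models, motion primitives, and lifts with memory or preview, provided they produce exact trajectories.

\subsection{Conditions on the Complexity Schedule}

\begin{definition}[Spacing]
A schedule is \emph{well spaced} if
\begin{subequations}\label{eq:law}
\begin{equation}\label{eq:law1}
e_t\leq m\quad\text{for every }t,
\end{equation}
and, for all $a\leq b$ with $k_a>0$ and $e_b>0$,
\begin{equation}\label{eq:law2}
\sum_{t=a}^{b}(m-k_t)\ \geq\ n-d_{b+1}.
\end{equation}
\end{subequations}
\end{definition}

The left side of \eqref{eq:law2} counts unused inputs and the right side counts omitted states. The condition applies even when the dimension discarded at $b$ is unrelated to the decision made at $a$.

Linear systems need not obey it. Suppose $m$ divides $n$ and Assumption~\ref{as:gp} holds. The Brunovsk\'y form then consists of $m$ shift registers of length $n/m$. Keeping $k$ of them gives a template of fixed complexity with $kn/m$ states.

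To see what nonlinearity changes, consider a step that both decides and discards. Differentiate \eqref{eq:anchor} along an input direction $\alpha$ and a direction $\beta\in\ker Dg_t$. The second derivatives of $\phi_t$ and $\phi_{t+1}$ drop out, leaving
\begin{equation}\label{eq:cross}
D^2f\,(D\psi_t^\dagger\alpha,\,D\psi_t^\dagger\beta)\in\im\partial_uf+\im D\phi_{t+1}.
\end{equation}
When $\partial_uf$ is injective, the right side has dimension at most $m-k_t+d_{t+1}$. Bending the state manifolds cannot absorb this cross term, because neither carries both directions.

\subsection{Peaks and Valleys}\label{sec:peaks}

A \emph{peak} is an interval of steps $[a,b]$ with $k_a>0$ and $e_b>0$, such that $k_t=0$ for $a<t\leq b$ and $e_t=0$ for $a\leq t<b$. Its length is $r=b-a+1$ and its height is
\[
h=d_a+k_a=d_{b+1}+e_b .
\]
On a peak, \eqref{eq:law2} reads
\begin{equation}\label{eq:peak}
rm-k_a+d_{b+1}\geq n .
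\end{equation}

A schedule satisfying \eqref{eq:law1} is well spaced as soon as \eqref{eq:peak} holds on every peak. To see this, take $a\leq b$ as in \eqref{eq:law2}. Let $a'$ be the last deciding step up to $b$, and let $b'$ be the first discarding step from $a'$ on. Then $[a',b']\subset[a,b]$ is a peak. Add to its inequality the bounds $m-k_t\geq0$ for $a\leq t<a'$, and $m-k_t\geq d_t-d_{t+1}$ for $b'<t\leq b$.

Distinct peaks are disjoint. They are separated by possibly empty runs of steps, and a finite schedule also has a run at each end. The \emph{valley} of a run is the knot $c$ at which its first deciding step starts, or its last knot if no step decides. Steps of the run before $c$ have $k_t=0$. Those from $c$ on have $e_t=0$, since otherwise the run would contain a peak.

\section{Theoretical Analysis}\label{sec:analysis}

We first construct a template for every well spaced schedule. We then show that almost every system has no others, and derive the consequences for model size.

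\subsection{Construction of Templates}

\begin{proposition}\label{prop:suff}
Suppose Assumption~\ref{as:gp} is satisfied. Every well spaced schedule has a template along the equilibrium trajectory, with the same period if the schedule is periodic. For almost every choice of their tangent spaces, the manifolds $M_c$ through the origin at the valleys may be prescribed arbitrarily (periodically, in the periodic case).
\end{proposition}
\begin{proof}
All manifolds below are small pieces through the origin. We transport tangent vectors at knot $t$ by $A^{-t}$. The linearized step $t$ then adds $A^{-t-1}Bu_t$ to the transported state.

\emph{Valleys.} Choose a basis of $T_0M_c$ at each valley. For each stretch between consecutive valleys, or between a valley and an end of the horizon, collect the transported bases at its valleys and the columns of $A^{-t-1}B$ for its steps. We require any $n$ or fewer members of this collection to be independent.

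One valid choice takes the basis vectors to be $A^{10jN}B_1$, with a different integer $j\geq1$ for each basis vector in the horizon or period. Each collection then consists of vectors $A^tB_i$ with distinct indices, and Assumption~\ref{as:gp} applies. The requirement is a finite set of full-rank conditions, so almost every choice is valid.

\emph{After a valley.} Here $e_t=0$. Let $E\subset\R^m$ be a coordinate subspace of dimension $k_t$, and set $Z_t=M_t\times E$. The transported image of its tangent space under $Df$ is spanned by $d_t+k_t=d_{t+1}\leq n$ members of the collection. Hence $f$ immerses $Z_t$, and we set $M_{t+1}=f(Z_t)$.

\emph{Before a valley.} Here $k_t=0$, and we work backward. By \eqref{eq:law1} there is a coordinate subspace $E$ of dimension $e_t$. Set
\[
Z_t=\{(x,u): u\in E,\ f(x,u)\in M_{t+1}\}.
\]
Since $A$ is invertible, $(f,u)$ identifies $Z_t$ with $M_{t+1}\times E$. The transported image of its tangent space under $\pi$ is spanned by $d_{t+1}+e_t=d_t\leq n$ members of the collection. Hence $\pi$ immerses $Z_t$, and we set $M_t=\pi(Z_t)$.

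\emph{Peaks.} It remains to join $M_a$ to $M_{b+1}$ across each peak. Let $W$ be the set of $(x_a,u_a,\dots,u_b)$ with $x_a\in M_a$ and $x_{b+1}\in M_{b+1}$. The linearization of this requirement is $Sz=0$, where $z$ lists coordinates on $T_0M_a$, the inputs, and coordinates on $T_0M_{b+1}$. Up to sign, the columns of $S$ are
\[
\ell=d_a+rm+d_{b+1}
\]
distinct members of the collection. By \eqref{eq:peak}, $\ell\geq n+h$. Thus $S$ has rank $n$, and $W$ is a manifold with tangent space $\ker S$, of dimension $\ell-n\geq h$.

Deleting the first $d_a$ columns of $S$, or the last $d_{b+1}$, leaves at least $n$ columns. So $W$ submerses onto both $M_a$ and $M_{b+1}$.

For $a<t\leq b$, split $S=[S_1\ S_2]$ at knot $t$. The two parts have
\[
\ell_1\geq d_a+m\geq h,\qquad \ell_2\geq d_{b+1}+m\geq h
\]
columns. The differential of $x_t$ on $W$ has transported image $\im S_1\cap\im S_2$, whose dimension is
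\[
\min(\ell_1,n)+\min(\ell_2,n)-n=\min(\ell_1,\ell_2,n,\ell-n).
\]
This is at least $h$, because $h=d_t\leq n$.

Consequently a generic $h$-dimensional subspace of $\ker S$ maps onto $T_0M_a$ and $T_0M_{b+1}$, and maps injectively to every intermediate state. Choose a submanifold $\Xi\subset W$ with such a tangent space. Define $Z_t=(x_t,u_t)(\Xi)$ for $a\leq t\leq b$, and $M_t=x_t(\Xi)$ for $a<t\leq b$.

Each $(x_t,u_t)$ immerses $\Xi$. For $t>a$ this holds because $x_t$ does. For $t=a<b$ it holds because $x_{a+1}=f(x_a,u_a)$ does, and for $a=b$ it is immediate. The maps in \eqref{eq:geo} are submersions by the choice of $\Xi$.

For a periodic schedule, carry out the construction on one period starting at a valley, and repeat it.
\end{proof}

\subsection{Necessity of the Conditions}

The obstruction is a shortage of free functions. To count them, define a \emph{pattern} on $\R^h$, $h\geq1$, to be a finite computation starting from $\xi\in\R^h$. Each line applies either a fixed smooth map, or a new unknown smooth scalar function of at most $h$ arguments, to quantities already computed. Unknown constants count as functions of no arguments. The outputs are points $P_j(\xi)\in\R^\nu$ and values $Y_j(\xi)\in\R^p$, for $j=1,\dots,R$. Let $U$ be the number of unknown functions with exactly $h$ arguments.

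\begin{lemma}\label{lem:count}
Suppose $U<Rp$. For all sufficiently large $\Delta$, almost every polynomial $Q:\R^\nu\to\R^p$ of degree at most $\Delta$ with $Q(0)=0$ has the following property. No choice of the unknown functions satisfies
\begin{equation}\label{eq:pattern}
Q(P_j(\xi))=Y_j(\xi),\qquad j=1,\dots,R,
\end{equation}
near a point $\xi_0$ at which the $P_j$ are immersions with distinct nonzero values. The threshold for $\Delta$ depends only on $h$, $R$, $p$, and the number of unknown functions.
\end{lemma}
\begin{proof}
A function of $h$ variables has $C_h=\binom{\omega+h}{h}$ Taylor coefficients of order at most $\omega$. Let $\theta$ list $\xi_0$ together with these coefficients of every unknown function, taken at the point where it is evaluated. If $U'$ unknown functions have fewer than $h$ arguments, then
\[
\dim\theta\leq h+UC_h+U'C_{h-1}.
\]
Since $C_{h-1}/C_h=h/(\omega+h)$, we can fix $\omega$ so that $\dim\theta<RpC_h$.

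By the chain rule, the $\omega$-jets of $P_j$ and $Y_j$ at $\xi_0$ are smooth functions of $\theta$. The conditions on the $P_j$ define an open set of $\theta$. On this set, the linear map from $Q$ to the $\omega$-jets of all the $Q\circ P_j$ is onto $\R^{RpC_h}$. Indeed, an immersion has a local left inverse. Also, polynomials of degree $\Delta\geq(R+1)(\omega+1)$ interpolate arbitrary $\omega$-jets at $R+1$ distinct points, one of which we take to be the origin.

The pairs $(\theta,Q)$ satisfying \eqref{eq:pattern} to order $\omega$ therefore form a manifold of dimension
\[
\dim\theta+\dim Q-RpC_h<\dim Q ,
\]
or the empty set. Its projection to the space of polynomials has measure zero.
\end{proof}

\begin{proposition}\label{prop:nec}
For almost every $f$, every realizable schedule is well spaced.
\end{proposition}
\begin{proof}
Write $f=f_0+Q$ and use Lemma~\ref{lem:count} with $p=n$.

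Suppose $h:=e_t>m$. A fiber of $f|_{Z_t}$ is an $h$-dimensional manifold on which $f$ is constant. Write it as a graph $P(\xi)$ over $h$ coordinates, and take $Y=\text{const}-f_0(P)$. This pattern has $R=1$ and $U=n+m-h<n$. The lemma excludes it at any point with $P\neq0$, which proves \eqref{eq:law1}.

Now suppose a peak violates \eqref{eq:peak}. For $a\leq t<b$, the maps $Z_t\to M_{t+1}\leftarrow Z_{t+1}$ are local diffeomorphisms. The coordinates $\xi=(s,v)\in\R^h$ on $Z_a$ therefore parametrize trajectories
\[
P_t(\xi)=(x_t(\xi),u_t(\xi)),\qquad a\leq t\leq b,
\]
with every $P_t$ an immersion. Their end states have the form
\begin{equation}\label{eq:ends}
x_a=\phi_a(s),\qquad x_{b+1}=\phi_{b+1}(\rho(\xi)),
\end{equation}
where $\rho$ has $d_{b+1}$ components. Both $\phi_a$ and $\phi_{b+1}$ have fewer than $h$ arguments, because $k_a>0$ and $e_b>0$.

If $P_t=P_{t'}$ on an open set for some $t<t'$, restrict to that set and delete steps $t,\dots,t'-1$. This preserves the first and last pairs and lowers $r$, so \eqref{eq:peak} still fails. After finitely many deletions, the sets $\{P_t=P_{t'}\}$ and $\{P_t=0\}$ are closed and nowhere dense. Choose $\xi_0$ outside them.

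The trajectories solve a pattern with $R=r$ and $Y_t=x_{t+1}-f_0(P_t)$. Its unknown functions of $h$ arguments are the input components other than $v$, the intermediate states, and $\rho$. Hence
\[
U=(rm-k_a)+(r-1)n+d_{b+1}<rn,
\]
and the lemma excludes it.

A violation has $rm<n+m$ and $h\leq n+m$, so only finitely many patterns occur. One null set and one degree threshold therefore serve for all schedules and horizons. The reduction to peaks in Section~\ref{sec:peaks} completes the proof.
\end{proof}

\subsection{Classification of Schedules}

Assumption~\ref{as:gp} holds for almost every $f$, so Propositions~\ref{prop:suff} and~\ref{prop:nec} give the main result.

\begin{theorem}\label{th:main}
For almost every $f$, the following are equivalent for every schedule:
\begin{enumerate}
\item It has a template along some trajectory.
\item It is well spaced.
\item It has a template along the equilibrium trajectory, with the same period if it is periodic.
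\end{enumerate}
\end{theorem}

\subsection{Fixed and Adaptive Complexity Comparison}

The first consequence confirms Hypothesis~\ref{h1}.

\begin{corollary}\label{cor:fixed}
For almost every $f$, and all $1\leq k\leq m$ and $0\leq d\leq n$, a time-invariant template with $d$ states and $k$ inputs exists if and only if
\begin{equation}
d\geq n-m+k .
\end{equation}
Below this threshold, \eqref{eq:anchor} holds only on a nowhere dense set of pairs $(s,v)$. This is true for all smooth simple dynamics and all lifts with the ranks in Definition~\ref{def:template}, even time-varying ones.
\end{corollary}
\begin{proof}
Every step is a peak of length one, so the first claim is Theorem~\ref{th:main} with period one. For $r=1$, the count in Proposition~\ref{prop:nec} applies with $\rho=g_t$ whether or not $g_t$ is a submersion. Thus the closed set on which \eqref{eq:anchor} holds has no interior.
\end{proof}

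In contrast, let $1\leq k\leq m$ and $d+k\leq n$, and fix a $d$-dimensional simple manifold through the origin with generic tangent space. By Proposition~\ref{prop:suff}, a template with at most $d+k$ states can make $k$ decisions and return to this manifold every $\lceil(n-d+k)/m\rceil$ steps. The next result gives the best exchange between size and decision rate, confirming Hypothesis~\ref{h2}.

\begin{corollary}\label{cor:rate}
For almost every $f$ and every $1\leq H\leq n$, a smooth family of $N$-step trajectories with $\rank D(x_t,u_t)\leq H$ for all $t$ has rank at most
\begin{equation}\label{eq:rate}
\frac{mH}{n+H}\,N+2H .
\end{equation}
Conversely, there is a periodic template with $d_t+k_t\leq H$ that has $H$ inputs per period of $\lceil(n+H)/m\rceil$ steps. The coefficient of $N$ is therefore sharp whenever $m$ divides $n+H$.
\end{corollary}
\begin{proof}
The rank of the family is maximal on an open set. By Lemma~\ref{lem:family} and Theorem~\ref{th:main}, it suffices to bound $d_0+\sum k_t$ for a well spaced schedule with $d_t+k_t\leq H$.

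Consider the $T$ steps between consecutive valleys, and let $j$ and $j'$ be their sums of $k_t$ and $e_t$. Their peak satisfies $rm\geq n-h+k_a+e_b$. Each other step satisfies $m\geq k_t+e_t$. Since $j\leq h\leq H\leq n$,
\[
Tm\geq n-h+j+j'\geq\frac{n-H}{H}\,j+j+j' .
\]
Let $c$ be the last valley and $J$ the total of the numbers $j$. The numbers $j'$ total at least $J-d_c$. Summing gives
\[
Nm\geq\frac{n+H}{H}\,J-d_c,\quad\text{so}\quad J\leq\frac{mH}{n+H}\,N+d_c .
\]
Finally, $d_0+\sum k_t=d_0+J+d_N-d_c$ and $d_0,d_N\leq H$. This proves \eqref{eq:rate}.

For the converse, write $H=\ell m+\mu$ with $1\leq\mu\leq m$. Starting from $d=0$, take $\ell$ steps with $(k_t,e_t)=(m,0)$. Follow them by a peak of length $\lceil(n-H+2\mu)/m\rceil$ with $k_a=e_b=\mu$, and then by $\ell$ steps with $(k_t,e_t)=(0,m)$. This schedule is well spaced and has the stated period.
\end{proof}

In particular, an exact model of a generic system with at most $n$ variables per knot retains at most half of the inputs in the long run.

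\section{Application to Mechanical Systems}\label{sec:legged}

An arbitrary perturbation of $f$ destroys the relation between position and velocity, which any robot model preserves. We therefore also consider
\begin{equation}\label{eq:mech}
q_{t+2}=F(x_t,u_t),\qquad x_t=(q_t,q_{t+1}),\quad q_t\in\R^p,
\end{equation}
with $n=2p$. In local coordinates, the forward Euler discretization of a mechanical system within one contact mode has this form.

Let $F_0$ be smooth, with $F_0(0,0)=0$ and $\partial_uF_0$ everywhere injective. We perturb only the accelerations, taking $F=F_0+Q$ with $Q$ as in Definition~\ref{def:ae}. A perturbation $Q(x)$ models passive forces and keeps a control-affine system control-affine. A perturbation $Q(x,u)$ also allows actuator nonlinearity.

\begin{theorem}\label{th:mech}
For almost every $Q(x)$:
\begin{enumerate}
\item[(a)] Every well spaced schedule is realizable.
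\item[(b)] Every realizable schedule with $d_t\leq p-2m$ and $k_te_t=0$ for all $t$ is well spaced.
\item[(c)] A template of fixed complexity $(d,k)$, $k\geq1$, on at least three steps satisfies $n-d\leq3(m-k)$.
\end{enumerate}
For almost every $Q(x,u)$:
\begin{enumerate}
\item[(d)] A template of fixed complexity $(d,k)$, $k\geq1$, on at least two steps satisfies
\[
n-d\leq2(m-k).
\]
Equality is attained by $m-k$ virtual holonomic constraints.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Part (d) confirms Hypothesis~\ref{h3}. It reads $d\geq2(p-m)+2k$, so a template needs two states for each unactuated degree of freedom and two for each of its inputs. For comparison, the legged reduction in \cite{norby} removes six states and three inputs per foot, which is exactly the ratio in (d).

\section{Discussion}\label{sec:discussion}

For a generic system, Corollary~\ref{cor:fixed} shows that no choice of smooth lift makes a small simple model with inputs exact on an open set. This includes learned lifts, and piecewise smooth lifts on each of their pieces. Theorem~\ref{th:main} gives the alternative: let the dimension rise at a decision and keep it raised until \eqref{eq:law2} is met. The model need not return to full dimension in between. On the resulting templates the anchoring equation holds identically near the equilibrium, although state and input constraints must still be checked.

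The results have four limitations. First, the constructions are local. They count variables rather than solve time, and their lifts are defined implicitly. Second, the obstructions are generic. A particular robot, or a family with symmetries, may lie in the exceptional set, although \eqref{eq:cross} remains necessary for it. Third, we give no numerical lower bound on the error of an approximate template. Finally, the second-order classification is incomplete. Theorem~\ref{th:mech}(b) covers only highly underactuated systems and restricted schedules, and we do not claim that (c) is sharp.

\section{Conclusion}\label{sec:conclusion}

For almost every smooth discrete-time system, the schedules that admit a local exact anchoring are precisely those satisfying \eqref{eq:law}. At fixed complexity, each omitted state costs an input, unless the template has no inputs at all. With varying complexity, $H\leq n$ variables per knot support $mH/(n+H)$ inputs per step, up to rounding, and no more in the long run. For these systems, small exact templates with inputs exist only if their complexity varies along the horizon.

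\appendix[Proof of Theorem~\ref{th:mech}]

Each use of Lemma~\ref{lem:count} below involves finitely many patterns with $U<Rp$. We discard their null sets.

\subsection{Proof of Part (a)}

By Proposition~\ref{prop:suff} and the argument in Section~\ref{sec:prelim}, it suffices to find one linear system of the form \eqref{eq:mech} that satisfies Assumption~\ref{as:gp} and has the input matrix $\partial_uF_0(0,0)$.

Start from \eqref{eq:vander} with $n=2p$. Let $V$ be spanned by $w_0,\dots,w_{m-1}$ and the $w_{2mj}$ with $1\leq j\leq p-m$. Then $\dim V=p$ and $\im B\subset V$. Multiplication by $A$ adds $m$ to each index, and the resulting indices are new, so $V\cap AV=0$.

Choose a $p\times n$ matrix $C$ with kernel $V$. Then $(Cx,CAx)$ are coordinates and $CB=0$, so the system has the form \eqref{eq:mech} in these coordinates. Its input matrix $CAB$ is injective. Multiplying $C$ on the left by a suitable invertible matrix makes it equal to $\partial_uF_0(0,0)$.

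\subsection{Proof of Part (b)}

On a fiber of $f|_{Z_t}$, both $q_{t+1}$ and $F$ are constant. Since $\partial_uF$ is injective, $x$ immerses this fiber. Write the fiber as a graph over $e_t$ of the coordinates $(q_t,u_t)$. This gives a pattern with $P=x$, $R=1$, and $U=p+m-e_t$. Lemma~\ref{lem:count} yields $e_t\leq m$.

Every peak has $r\geq2$, because $k_te_t=0$. Parametrize it as in \eqref{eq:ends}, so that $x_{a+1},\dots,x_b$ are immersions. If two of these agree on an open set, delete the steps between them. This leaves $r\geq2$, and it suffices to prove \eqref{eq:peak} for the shorter chain. We may thus choose $\xi_0$ where these states are distinct and nonzero.

Treat $Q(\phi_a(s))$ as a further unknown function of $s$, which has fewer than $h$ arguments. Then
\[
q_{a+2}=F_0(x_a,u_a)+Q(\phi_a(s))
\]
is computed by the pattern. The configurations $q_{a+3},\dots,q_b$, if any, are unknown functions of $\xi$. The remaining ones are read from $\phi_{b+1}(\rho(\xi))$. The equations are
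\[
Q(x_t)=q_{t+2}-F_0(x_t,u_t),\qquad a<t\leq b .
\]
Here $R=r-1$ and
\[
U=rm-k_a+d_{b+1}+\max(r-3,0)\,p .
\]
Lemma~\ref{lem:count} therefore gives
\[
rm-k_a+d_{b+1}\geq\min(r-1,2)\,p .
\]
For $r=2$ this contradicts $d_{b+1}\leq p-2m$. For $r\geq3$ it is \eqref{eq:peak}.

\subsection{Proof of Part (c)}

Differentiating \eqref{eq:anchor} in $v$ shows that each $\partial_vg_t$ is injective, so $d\geq k$. We select a $d$-parameter family of trajectories on steps $0,1,2$.

At step $0$, restrict $s$ to an affine subspace of dimension $d-k$, with coordinates $s'$, such that $\xi=(s',v)\mapsto s_1$ is a local diffeomorphism. This is possible because $g_0$ is a submersion and $\partial_vg_0$ is injective.

At step $1$, let $v_1$ be an affine function of $\xi$ through the base trajectory. For a generic linear part, $\xi\mapsto s_2$ is a local diffeomorphism, since $g_1$ is a submersion. For a generic linear part also $Dx_2\neq Dx_1$ at the base point, since $\partial_vg_1$ is injective. Thus $x_1$ and $x_2$ are immersions, and they are distinct and nonzero at points arbitrarily near the base point.

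At step $2$, use the implicit function theorem to choose $v_2(\xi)$ so that $k$ components of $s_3$ are constant. Then $x_3=(q_3,q_4)$ is a function of the other $d-k$ components.

Compute $q_2$ as in part (b), and use the equations for $Q(x_1)$ and $Q(x_2)$. The unknown functions of $d$ arguments are $m-k$ components of each of $u_0$ and $u_1$, all of $u_2$, and $d-k$ components of $s_3$. Lemma~\ref{lem:count} gives $d+3(m-k)\geq2p$.

\subsection{Proof of Part (d)}

For $t=1,2$, let $c_t$ be the rank of $q_t$ on $M_t$ at the base trajectory. By \eqref{eq:geo}, this is also its rank on $Z_{t-1}$ and on $M_{t-1}$. Since $x_1=(q_1,q_2)$, we have $d\leq c_1+c_2$.

Consider step $t-1$, with $h=d+k$ and $P=\psi_{t-1}^\dagger$. Include $c_t$ components of $q_t$ among the coordinates on $M_t$. These are components of $\phi_{t-1}(s)$, so only the other $d-c_t$ coordinates are new unknown functions of $h$ arguments. With the $m-k$ unknown input components, Lemma~\ref{lem:count} gives
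\[
m-k+d-c_t\geq p .
\]
Adding these inequalities for $t=1,2$ yields $d+2(m-k)\geq2p$.

For equality, note that for almost every $Q$ the matrix $F_1=\partial_{q_t}F(0,0)$ is invertible and $G=\partial_uF(0,0)$ is injective. Choose an $(m-k)\times p$ matrix $C$ such that both $CG$ and $CF_1^{-1}G$ are onto. Set
\begin{align*}
M&=\{x: Cq_t=Cq_{t+1}=0\},\\
Z&=\{(x,u): x\in M,\ CF(x,u)=0\}.
\end{align*}
Since $CG$ is onto, $Z$ is a manifold near the origin, and $\pi:Z\to M$ is a submersion with $k$-dimensional fibers. Since $CF_1^{-1}G$ is onto, $F_1\ker C+\im G=\R^p$, so $f:Z\to M$ is also a submersion. This template has $\dim M=n-2(m-k)$. \hfill$\square$

\end{document}
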